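\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rl}{\rho_{\mathrm{lock}}}
\newcommand{\re}{\rho_{\mathrm{env}}}
\newcommand{\bM}{\mathbf{M}}

\begin{document}

\title{Carrier Phase in Spectral Super-Resolution:\\ An All-or-Nothing Threshold for Random Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coherent sensing, the phase of an echo is its reflection phase plus the carrier frequency times its delay. We determine how much this relation helps to super-resolve a fixed number $n$ of sources from a single snapshot. The sources belong to a known class of clusters with comparable amplitudes and gaps of order $d$, and are drawn from any bounded density. The scale $d$ is below the Rayleigh length but spans many carrier wavelengths, and the reflection phases are known up to a given tolerance. We show that one explicit number $\Lambda$ governs the problem. When $\Lambda$ is large, no estimator improves on the error order attainable with unknown phases. When $\Lambda$ is small, every cluster in the class that fits the data locates all sources to a fraction of a wavelength. In both regimes we prove matching upper and lower bounds that hold with probability arbitrarily close to one. If the reflection phases are exact and $d$ spans about $\mathrm{SRF}^{\gamma}$ wavelengths, where $\mathrm{SRF}$ is the super-resolution factor, then the errors become small relative to $d$ at the noise-to-signal ratio $\mathrm{SRF}^{-s}$. The exponent $s$ is explicit and lies within $1$ of $\min\{n+\sqrt{n\gamma},\,3n/2\}$. The known exponents are $2n-1$ in the worst case and $\lceil 3n/2\rceil-1$ for unknown random phases.
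\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{coherent} radar, sonar or ultrasound probe records the spectrum of a scene on a band $[\omega_c-\Omega,\omega_c+\Omega]$ around a carrier $\omega_c$. Echoes whose delays differ by less than $\pi/\Omega$ overlap, and separating them is a super-resolution problem. The interfaces of a layered medium and the rays of a multipath channel are typical examples. After demodulation, an echo with delay $y$ has phase $\phi+\omega_c y$. The reflection phase $\phi$ is often predictable: at normal incidence on a lossless dielectric it is $0$ or $\pi$. The phase is then a second and much finer reading of the delay, but it is ambiguous by a whole number of half-cycles.

He, Liu and Wang \cite{HLW} recently showed that a large relative phase improves the resolution exponents for two sources, and argued that phase should be regarded as a resource. In their model the phases are free unknowns. We ask how far this resource goes, for any number of sources, when the link between phases and locations is used. The difficulty is global. The cycle counts of $n$ unresolved sources must be found jointly, and the number of candidates grows like $(\omega_c d)^n$ for a cluster with gaps of order $d$.

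\subsection{Related Work}

Write $\eps=\Omega d$, and let $\sigma/m$ be the ratio of the noise level to the minimum amplitude. In the worst case, stable location of $n$ clustered sources requires $\sigma/m\lesssim\eps^{2n-1}$. This law goes back to the on-grid results of \cite{Donoho,DN}. It was established off the grid in \cite{BGY,LZ,LA}, and it persists for positive sources \cite{LHA}. The description of the error set as a curved box in moment coordinates is due to \cite{AGY}. Our Lemma~\ref{lem:ann} uses the annihilating-polynomial argument that also underlies the location--amplitude identities of \cite{LA}.

Favorable phases lower the exponent even when they are unknown. For two sources, this is visible in the Cram\'er--Rao bound \cite{Dil}, and the location exponent under bounded noise falls from $3$ to $2$ \cite{HLW}. For general $n$, Wen, Lu, Jiang and Chui \cite{WLJC} determined the order of the Bayes risk under independent uniform phases and Gaussian noise. In their result the error becomes small relative to $d$ at $\sigma/m\asymp\eps^{\lceil 3n/2\rceil-1}$. This is the closest earlier work. The matrix \eqref{eq:A} below appears there for even $n$, as do the test phases $0$ and $\pi/2$.

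Carrier ambiguity is classical for a single delay. The error passes from an envelope-limited to a carrier-limited value when $\sigma/m$ falls below the order of $\Omega/\omega_c$ \cite{CS,WW}. In linear models with integer unknowns, such as satellite positioning, the determinant of the ambiguity covariance is a standard indicator of success \cite{Teu,HB}. Our number $\Lambda$ is a nonlinear analogue of that indicator. We know of no earlier determination of the threshold for a cluster of $n$ unresolved sources.

\subsection{Our Contributions}

The following results concern location estimation for random clusters in the class of Section~\ref{sec:model}, with $n$ fixed, $\Omega d\le1$, and $Q=\omega_c d$ sufficiently large.
\begin{itemize}
\item \textbf{An all-or-nothing threshold.} We find the order of the optimal location error whenever the number $\Lambda$ in \eqref{eq:Lambda} lies outside a fixed interval $[1/C,C]$. Below this interval all cycle counts are determined. Above it, knowledge of the reflection phases does not change the order of the error.
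\item \textbf{A new resolution exponent.} For exact reflection phases and $Q=\eps^{-\gamma}$, we compute the resolution exponent exactly. For fixed $\gamma$ it is $n+O(\sqrt n)$, compared with about $3n/2$ for unknown phases. The improvement requires $n\ge3$, so the two-point model does not reveal it.
\item \textbf{Imperfect phases and random noise.} The threshold includes the tolerance on the reflection phases, and so tells how accurately they must be calibrated. The same laws hold for sampled data with Gaussian noise and small $\eps$, where least squares attains them.
\end{itemize}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:lock} and \ref{sec:amb} treat the two regimes, Section~\ref{sec:res} derives the resolution limit, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{Model Setting and Error Bounds}\label{sec:model}

\subsection{Model Setting}

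Fix $n\ge1$, $T\ge n$ and $\beta>1$. A \emph{configuration} is a point $x=(t,a,u)$ of $\mathcal X=\mathcal T\times\mathcal A\times[-1,1]^n$, where
\[
\mathcal T=\{t\in[-T,T]^n:\ t_{j+1}-t_j\ge1\},\qquad
\mathcal A=\{a\in\mathbb R^n:\ 1\le|a_j|\le\beta\}.
\]
It represents the measure
\[
\mu_x=m\sum_{j=1}^n a_j\,e^{i(\phi_j+\kappa u_j)}\,\delta_{y_j},\qquad y_j=d\,t_j .
\]
The nominal reflection phases $\phi_j$ are arbitrary known numbers, and $\kappa\in[0,\pi/2]$ is their tolerance. Real amplitudes correspond to $\phi_j=\kappa=0$. Since $a_j$ may have either sign, $\kappa=\pi/2$ leaves the phases unrestricted. As in \cite{WLJC}, the class of measures is known to the estimator.

With $\mathscr F[\mu](\omega)=\int e^{iy\omega}\,d\mu(y)$, the measurement is
\begin{equation}\label{eq:model}
\mathbf Y(\omega)=\mathscr F[\mu_x](\omega_c+\omega)+\mathbf W(\omega),\qquad |\mathbf W(\omega)|<\sigma,\qquad|\omega|\le\Omega .
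\end{equation}
We put
\[
\eps=\Omega d,\qquad Q=\omega_c d,
\]
and assume $0<\eps\le1$ throughout. The super-resolution factor is $\mathrm{SRF}=\pi/\eps$, and $Q/2\pi$ is the number of carrier wavelengths in a length $d$.

The configuration is random, with any probability density on $\mathcal X$ bounded by a constant $D$. The density may be supported on one sign pattern of $a$, so our lower bounds also cover sources known to be positive.

\subsection{Definitions of the Error Bounds}

\begin{defi}
A configuration $\widehat x\in\mathcal X$ is \emph{$\sigma$-admissible} for $\mathbf Y$ if $|\mathscr F[\mu_{\widehat x}](\omega_c+\omega)-\mathbf Y(\omega)|<\sigma$ for all $|\omega|\le\Omega$.
\end{defi}

\begin{defi}\label{def:err}
Fix $\eta\in(0,1)$. A relative error $\rho$ is \emph{attainable} if, with probability at least $1-\eta$, the configuration $x$ has the following property: for every noise in \eqref{eq:model}, every $\sigma$-admissible configuration satisfies $\max_j|\widehat y_j-y_j|\le\rho d$.

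It is \emph{unavoidable} if one can assign to each $x$ a noise $\mathbf W_x$ as in \eqref{eq:model} so that every estimator $\widehat y(\mathbf Y)$ satisfies $\max_j|\widehat y_j-y_j|>\rho d$ with probability at least $1-\eta$. The estimator may know the density of $x$.
\end{defi}

Our bounds involve the numbers
\begin{equation}\label{eq:delta}
\delta_i=\min\Big\{1,\ \frac{\sigma}{m}\,\eps^{-n-\lfloor (i-1)/2\rfloor}\Big\},\qquad i=0,1,\dots,n .
\end{equation}
They are nondecreasing in $i$. The power of $1/\eps$ is $n-1$ in $\delta_0$, and is $K:=\lceil3n/2\rceil-1$ in $\delta_n$. Define the \emph{ambiguity number}
\begin{equation}\label{eq:Lambda}
\Lambda=\prod_{i=1}^n\lambda_i,\qquad\lambda_i=\kappa+Q\delta_i,
\end{equation}
and the envelope and locked errors
\[
\re=\delta_n,\qquad \rl=\min\Big\{\delta_n,\ \frac{\kappa+\delta_0}{Q}\Big\}.
\]

Here is the heuristic behind \eqref{eq:Lambda}. With free phases, the vectors $t$ that fit the data fill a curved box with sides $\delta_1,\dots,\delta_n$. The carrier restricts $t$ to a neighborhood of width $\kappa/Q$ of a distorted lattice of mesh $\pi/Q$. A volume count predicts about $\Lambda$ false solutions. The box can be both much thinner and much longer than the mesh, so this prediction needs proof.

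\section{Carrier-Locked Regime $(\Lambda\ll1)$}\label{sec:lock}

We begin with the regime in which all cycle counts can be found. The proof is in Appendix~\ref{app:lock}.

\begin{thm}\label{thm:lock}
There is a constant $C=C(n,T,\beta,D,\eta)$ such that the following holds for all $Q\ge C$, $\eps\le1$, $\sigma>0$ and $\kappa\in[0,\pi/2]$. If
\[
\Lambda\le 1/C,
\]
then the relative error $C\rl$ is attainable. Moreover, for every value of $\Lambda$, the relative error $\rl/C$ is unavoidable.
\end{thm}

For $\kappa=0$, the optimal location error in this regime is therefore of order
\[
\frac1{\omega_c}\,\frac{\sigma}{m}\,\mathrm{SRF}^{\,n-1}.
\]
The unit of length is the carrier wavelength. The factor $\mathrm{SRF}^{n-1}$ is the noise amplification of the linear problem of finding $n$ amplitudes at known locations.

\section{Ambiguous Regime $(\Lambda\gg1)$}\label{sec:amb}

On the other side of the threshold, one might expect a gradual loss through slips of a few cycles. The next theorem, proved in Appendix~\ref{app:amb}, shows that the whole gain is lost.

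\begin{thm}\label{thm:amb}
There is a constant $C=C(n,T,\beta,D,\eta)$ such that the following holds for all $Q\ge C$, $\eps\le1$, $\sigma>0$ and $\kappa\in[0,\pi/2]$. For every value of $\Lambda$, the relative error $C\re$ is attainable. Moreover, if
\[
\Lambda\ge C,
\]
then the relative error $\re/C$ is unavoidable.
\end{thm}

\begin{remark}
Let $\kappa=\pi/2$. If $\Lambda$ is bounded, then so is $Q\delta_n$, and $\rl\asymp\re$. The two theorems thus show that $\re$ is the optimal order for unknown phases at every noise level. It becomes small at $\sigma/m\asymp\eps^K$, in agreement with \cite{WLJC}.
\end{remark}

\begin{remark}
For $n=1$, $\kappa=0$ and $\sigma/m\le\eps$, we have $\Lambda=(\sigma/m)(\omega_c/\Omega)$. The location error drops from $\sigma/(m\Omega)$ to $\sigma/(m\omega_c)$, which is the threshold effect of \cite{CS,WW}.
\end{remark}

\section{Resolution Limit and Extension to Gaussian Noise}\label{sec:res}

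The proofs for this section are in Appendix~\ref{app:res}.

\subsection{Theoretical Bounds}

We regard a cluster as resolved when its location errors are a small fraction of $d$. For exact reflection phases the critical noise-to-signal ratio is
\begin{equation}\label{eq:crit}
\sigma_*=\max\{\eps^K,\sigma_1,\dots,\sigma_n\},\qquad
\sigma_k=\eps^{\,n+\lfloor(k-1)^2/4\rfloor/k}\,Q^{-n/k}.
\end{equation}

\begin{thm}\label{thm:res}
Let $\kappa=0$. There is a constant $C=C(n,T,\beta,D,\eta)$ such that the following holds for $Q\ge C$ and $\eps\le1$. If $\sigma/m\le\sigma_*/R$ with $R\ge C$, then the relative error $C/R$ is attainable. If $\sigma/m\ge C\sigma_*$, then the relative error $1/C$ is unavoidable.

When $Q=\eps^{-\gamma}$ with $\gamma>0$, we have $\sigma_*=\eps^{s}$, where
\begin{equation}\label{eq:s}
s=\min\Big\{\Big\lceil\frac{3n}2\Big\rceil-1,\ \ n+\min_{1\le k\le n}\frac{\lfloor(k-1)^2/4\rfloor+n\gamma}{k}\Big\}.
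\end{equation}
This exponent satisfies $0\le\min\{n+\sqrt{n\gamma},\,3n/2\}-s\le1$.
\end{thm}

Along $Q=\eps^{-\gamma}$, the resolution limit is thus $d\asymp\Omega^{-1}(\sigma/m)^{1/s}$. Table~\ref{tab} lists some exponents. We have $s=K$ for $n\le2$, while $s<K$ for every $n\ge3$ and small $\gamma$. Raising the carrier sharpens the locked error, but it also lowers every $\sigma_k$, because it creates more candidate cycle counts.

\begin{table}[h]
\centering
\caption{Resolution exponents for location estimation}\label{tab}
\begin{tabular}{l|ccccc}
number of sources $n$&2&3&4&8&16\\\hline
worst case \cite{BGY,LZ}&3&5&7&15&31\\
unknown random phases \cite{WLJC}&2&4&5&11&23\\
carrier phases, $\gamma=1$&2&4&5&$31/3$&$39/2$\\
carrier phases, $\gamma=1/4$&2&$27/8$&$9/2$&9&$35/2$
\end{tabular}
\end{table}

\begin{remark}[Calibration]
If $\kappa\le Q\delta_1$, then $\Lambda$ is within a factor $2^n$ of its value at $\kappa=0$, so the threshold is preserved. If $\sigma/m\ge\eps^K$, then $\Lambda\ge\kappa^{n-1}Q$. Resolution at such noise levels therefore requires $\kappa^{n-1}Q\lesssim1$.
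\end{remark}

\begin{remark}[An exceptional set is necessary]
Let $\phi_j=\kappa=0$, $Q\ge2\pi$, $T\ge2n$ and $\beta\ge\binom{2n-1}{n}$. Choose $h\in[1,2]\cap(2\pi/Q)\mathbb Z$. Place the weight $\binom{2n-1}{j}$ at $t=(j-n)h$ for $0\le j<2n$. The even and the odd indices give two positive configurations whose locations differ by at least $d$. The carrier factor equals $1$ at all these points, so their data differ by at most $m(2\eps)^{2n-1}$. This standard finite-difference example shows that the carrier does not improve the worst-case exponent.
\end{remark}

\subsection{Sampled Data and Gaussian Noise}

\begin{thm}\label{thm:gauss}
Fix $q\ge2n$ distinct points $\xi_l\in[-1,1]$. Suppose that $\mathscr F[\mu_x](\omega_c+\Omega\xi_l)$, $1\le l\le q$, is observed with independent circular complex Gaussian errors of variance $\sigma^2$, independent of $x$. Call $\rho$ attainable if least squares over $\mathcal X$ has location error at most $\rho d$ with probability at least $1-\eta$. Call it unavoidable if every measurable estimator has a larger error with probability at least $1-\eta$. Then Theorems~\ref{thm:lock}, \ref{thm:amb} and \ref{thm:res} hold for $\eps\le\eps_0$. Here $\eps_0>0$ depends on $n$, $T$ and the $\xi_l$, and $C$ now also depends on the $\xi_l$.
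\end{thm}

\section{Conclusion}\label{sec:con}

For a random sub-Rayleigh cluster spanning many wavelengths, the ambiguity number $\Lambda$ decides whether known reflection phases improve the order of the location error. When $\Lambda$ is small they give subwavelength accuracy. For three or more sources they can do so at noise levels where the cluster cannot be resolved without them.

The constants depend on $n$ and on the class, and we have not described the transition inside $1/C<\Lambda<C$. The upper bounds concern fits within the known class and do not provide a fast algorithm. Source-number detection, bounded $Q$, and several bands with free complex amplitudes are not treated here.

\appendices

\section{Preliminaries}\label{app:pre}

We normalize $m=1$ and write $|\cdot|$ for the maximum norm. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n,T,\beta,D,\eta$. We always take $Q$ larger than such a constant. The probability of a subset of $\mathcal X$ is at most $D$ times its volume, so it suffices to bound volumes.

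For $x=(t,a,u)$ put
\[
\theta_j=\phi_j+\kappa u_j+Qt_j,\qquad c_j=a_je^{i\theta_j},\qquad M_k=\sum_j c_jt_j^k,\qquad \bM=(M_0,\dots,M_{n-1}).
\]
Let $\Phi\in\mathbb R^{3n}$ consist of the first $3n$ entries of $(\operatorname{Re}M_0,\operatorname{Im}M_0,\operatorname{Re}M_1,\operatorname{Im}M_1,\dots)$. Entry $2n+i$ belongs to $M_{n+\lfloor(i-1)/2\rfloor}$, and the last entry belongs to $M_K$. For $k<2n$, the moments $M_k$ are bounded Lipschitz functions of $(t,c)$.

Primes refer to a second configuration $x'$. The distance between the noiseless data is
\[
\Delta(x,x')=\max_{|\xi|\le1}|f(\xi)|,\qquad f(\xi)=\sum_jc_je^{i\eps\xi t_j}-\sum_jc'_je^{i\eps\xi t'_j}.
\]
We call $x'$ a \emph{twin} of $x$, located at $t'$, if $\Delta(x,x')\le2\sigma$. Every $\sigma$-admissible configuration is a twin of the true one.

\subsection{Moments, Amplitudes and Locations}

\begin{lem}\label{lem:mom}
$\Delta(x,x')\asymp\max_{0\le k<2n}\eps^k|M_k-M'_k|$.
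\end{lem}

\begin{proof}
The function $f$ solves $\prod_{j=1}^{2n}(\partial_\xi-iz_j)f=0$ with $z=\eps(t,t')\in[-T,T]^{2n}$. Its initial data are $f^{(k)}(0)=(i\eps)^k(M_k-M'_k)$, $k<2n$. The maximum modulus of a solution on $[-1,1]$ is continuous in $z$ and the initial data. It is homogeneous in the initial data, and positive when they are nonzero. Compactness gives the claim.
\end{proof}

\begin{lem}\label{lem:amp}
For all $x,x'\in\mathcal X$,
\begin{align}
|c-c'|&\le C\big(|\bM-\bM'|+|t-t'|\big),\label{eq:c}\\
|\sin Q(t_j-t'_j)|&\le|c-c'|+\beta\kappa|u-u'|.\label{eq:sin}
\end{align}
If $|t-t'|\le1/Q$, then
\begin{equation}\label{eq:branch}
Q|t-t'|+|a-a'|\le C\big(|\bM-\bM'|+\kappa|u-u'|\big).
\end{equation}
\end{lem}

\begin{proof}
The Vandermonde matrix $V(t)=(t_j^k)_{0\le k<n,\,1\le j\le n}$ has a bounded inverse on $\mathcal T$, and $V(t)(c-c')=\bM-\bM'-(V(t)-V(t'))c'$. This gives \eqref{eq:c}. Next,
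\[
|a_je^{iQ(t_j-t_j')}-a'_j|\le|c-c'|+\beta\kappa|u-u'|.
\]
Taking imaginary parts gives \eqref{eq:sin}. The same inequality bounds $|a_j-a'_j|$ by its right side plus $\beta Q|t_j-t'_j|$. If $|t-t'|\le1/Q$, then $Q|t_j-t'_j|\le2|\sin Q(t_j-t'_j)|$. Hence the left side of \eqref{eq:branch} is at most $C(|\bM-\bM'|+\kappa|u-u'|+|t-t'|)$. The last term is absorbed because $Q$ is large.
\end{proof}

Let $A=A(t,\theta)$ be the real $n\times n$ matrix with entries
\begin{equation}\label{eq:A}
A_{2l+1,j}=t_j^l\cos\theta_j,\qquad A_{2l+2,j}=t_j^l\sin\theta_j .
\end{equation}
For nonempty $J\subset\{1,\dots,n\}$, let $A_J$ be the submatrix formed by the first $|J|$ rows and the columns in $J$. Put $G(t,\theta)=\min_J|\det A_J|$.

\begin{lem}\label{lem:reg}
There is $g=g(n,T,\beta,D,\eta)>0$ such that, for large $Q$, the event $G(t,\theta)<g$ has probability at most $\eta/4$.
\end{lem}

\begin{proof}
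First regard $t$ and $\theta$ as independent variables. Each $\det A_J$ is real analytic. Set $\theta_j=0$ on $\lceil|J|/2\rceil$ indices of $J$, and $\theta_j=\pi/2$ on the others. Up to sign, $\det A_J$ is then a product of two Vandermonde determinants, so it is not identically zero. Consequently the volume of
\[
Z_g=\{(t,\theta)\in[-T-1,T+1]^n\times[0,2\pi]^n:\ G(t,\theta)<2g\}
\]
tends to zero with $g$.

Now fix $u$, let $\theta(t)=\phi+\kappa u+Qt$, and tile $\mathbb R^n$ by boxes $\Pi$ of side $2\pi/Q$. On each box, $\theta(t)$ is uniform modulo $2\pi$. Since $G$ is Lipschitz on bounded sets, for large $Q$ we have $|G(t,\theta)-G(t',\theta)|\le g$ whenever $t,t'$ lie in one box meeting $\mathcal T$. For each $t'\in\Pi$ it follows that
\[
\vol\{t\in\Pi:G(t,\theta(t))<g\}\le\frac{\vol\Pi}{(2\pi)^n}\,\vol\{\theta\in[0,2\pi]^n:G(t',\theta)<2g\}.
\]
Averaging over $t'$ and summing over the boxes meeting $\mathcal T$ gives at most $(2\pi)^{-n}\vol Z_g$. Integrate over $a,u$ and choose $g$ small.
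\end{proof}

Fix this $g$, and call $x$ \emph{regular} if $G(t,\theta)\ge g$. Regularity depends only on $(t,u)$. It implies $\|A_J^{-1}\|\le C$ for all $J$, and $|\cos\theta_j|\ge g$ for all $j$. For $s\in\mathcal T$, write $p_s(z)=\prod_j(z-s_j)$.

\begin{lem}\label{lem:ann}
Let $x,x'\in\mathcal X$, $s=t'$ and $v_j=a_jp_s(t_j)$. Then
\begin{equation}\label{eq:v}
|v_j|\asymp|p_s(t_j)|\asymp\min_i|t_j-s_i|,\qquad|v|\asymp|t-s|.
\end{equation}
If $x'$ is a twin of $x$, then
\begin{equation}\label{eq:box}
|\bM-\bM'|\le C\delta_0,\qquad|(Av)_i|\le C\delta_i\quad(1\le i\le n).
\end{equation}
If $x$ is regular and $x'$ is arbitrary, then
\begin{equation}\label{eq:Phi}
|t-t'|+|c-c'|\le C|\Phi-\Phi'|.
\end{equation}
\end{lem}

\begin{proof}
Put $e_j=\min_i|t_j-s_i|$. At most one $s_i$ is at distance less than $1/2$ from $t_j$, and all distances are at most $2T$. Hence $|p_s(t_j)|\asymp e_j$. If all $e_j<1/2$, the nearest points are distinct and increasing, so $e_j=|t_j-s_j|$. Otherwise $\max_j e_j\le|t-s|\le4T\max_je_j$. This proves \eqref{eq:v}.

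Write $p_s(z)=\sum_{k=0}^nb_kz^k$. The $b_k$ are real and bounded. Since $p_s$ vanishes at the locations of $x'$,
\begin{equation}\label{eq:id}
\sum_jv_je^{i\theta_j}t_j^l=\sum_{k=0}^nb_k\,(M_{k+l}-M'_{k+l}).
\end{equation}
For $l=\lfloor(i-1)/2\rfloor$, the number $(Av)_i$ is the real or the imaginary part of the left side. For twins, Lemma~\ref{lem:mom} and boundedness give $|M_k-M'_k|\le C\min\{1,\sigma\eps^{-k}\}$ for $k<2n$. This proves \eqref{eq:box}.

By \eqref{eq:id}, $(Av)_i$ is also a combination, with bounded coefficients, of the first $2n+i$ entries of $\Phi-\Phi'$. For regular $x$ we obtain $|t-s|\le C|Av|\le C|\Phi-\Phi'|$. Then \eqref{eq:c} gives \eqref{eq:Phi}.
\end{proof}

\subsection{Counting Twins}

Tile $\mathbb R^n$ by half-open cubes of side $1/Q$, which we simply call \emph{cubes}. A cube represents a choice of cycle counts. The following estimate is used on both sides of the threshold.

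\begin{lem}\label{lem:count}
There is a constant $L_1\ge1$ with the following property. Let $N(x,\rho)$ be the number of cubes containing the location $s$ of a twin of $x$ with $L_1/Q\le|s-t|\le\rho$. For every regular $(t,u)$ and every $\rho>0$,
\begin{equation}\label{eq:count}
\int_{\mathcal A}N(x,\rho)\,da\le C\sum_{k=1}^{n-1}\Lambda^{k/n}+C\Lambda\min\Big\{1,\frac{\rho}{\delta_n}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
Fix $(t,u)$. For each cube $\Gamma$ meeting $\mathcal T$, choose $s^0\in\Gamma\cap\mathcal T$ and put $h_j=Q\min_i|t_j-s_i^0|$. Replacing $s^0$ by another point of $\Gamma$ changes each $h_j$ by at most $1$. Let $H_1\ge\dots\ge H_n$ be the $h_j$ in decreasing order. Let $E_\Gamma$ be the set of $a$ for which $(t,a,u)$ has a twin located in $\Gamma$. It is a projection of a countable union of compact sets, hence measurable.

\emph{Step 1: one cube.} We claim that there is a constant $L\ge2$ such that
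\begin{equation}\label{eq:one}
\vol E_\Gamma\le C\prod_{i=1}^k\frac{\lambda_i}{H_i}\qquad\text{if }k=0\text{ or }H_k\ge L.
\end{equation}
The case $k=0$ is trivial. Otherwise let $J$ index the $k$ largest $h_j$, and fix $a_j$ for $j\notin J$. For each $a$ in this slice of $E_\Gamma$, choose a twin located at some $s\in\Gamma$, and form $v$ as in Lemma~\ref{lem:ann}.

Take two points $a,\tilde a$ of the slice, with corresponding $s,v$ and $\tilde s,\tilde v$. By \eqref{eq:box}, the vectors $\bM$ of their two twins differ by at most $C(|a-\tilde a|+\delta_0)$. Apply \eqref{eq:branch} to these twins. Since $\kappa+\delta_0\le\lambda_1$,
\[
Q|s-\tilde s|\le C(|a-\tilde a|+\lambda_1).
\]
Together with $|s-s^0|\le1/Q$, this gives, for every $j$,
\begin{align*}
Q(v_j-\tilde v_j)&=Qp_s(t_j)(a_j-\tilde a_j)+Q\tilde a_j\big(p_s(t_j)-p_{\tilde s}(t_j)\big)\\
&=Qp_{s^0}(t_j)(a_j-\tilde a_j)+O(|a-\tilde a|+\lambda_1).
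\end{align*}
The leading term vanishes for $j\notin J$. Put $w=(Qp_{s^0}(t_j)a_j)_{j\in J}$ and $z=(Q(Av)_i)_{i\le k}$. Then
\[
z-\tilde z=A_J(w-\tilde w)+O(|a-\tilde a|+\lambda_1).
\]
By \eqref{eq:v}, $|a-\tilde a|\le(C/L)|w-\tilde w|$. None of these constants depends on $L$, and $\|A_J^{-1}\|\le C$. For a sufficiently large constant $L$, we conclude that
\begin{equation}\label{eq:wz}
|w-\tilde w|\le C(|z-\tilde z|+\lambda_1).
\end{equation}

By \eqref{eq:box}, $z$ lies in $\prod_{i\le k}[-C\lambda_i,C\lambda_i]$. Cover this box by $C\prod_{i\le k}(\lambda_i/\lambda_1)$ sets of diameter $\lambda_1$. By \eqref{eq:wz}, the vectors $w$ corresponding to one such set have diameter at most $C\lambda_1$. The set of all $w$ therefore has volume at most $C\prod_{i\le k}\lambda_i$. The map $(a_j)_{j\in J}\mapsto w$ is diagonal, with determinant of size $\asymp\prod_{i\le k}H_i$. Fubini's theorem gives \eqref{eq:one}.

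\emph{Step 2: the cubes that can occur.} Say that $\Gamma$ has type $k$ if exactly $k$ of the $h_j$ are at least $L$. Suppose that a cube of type $k\ge1$ contains the location $s$ of a twin, and let $J$ index these $h_j$. Then $Q|v_j|\le C$ for $j\notin J$. The first $k$ bounds on $Av$ in \eqref{eq:box}, and the bound on $A_J^{-1}$, give $Q|v|\le C(\lambda_k+1)$. Hence $H_1\le C_1(\lambda_k+1)$ for a constant $C_1$.

By \eqref{eq:v}, every $s\in\Gamma\cap\mathcal T$ satisfies $H_1-1\le Q|s-t|\le C(H_1+1)$. Choose $L_1$ so large that $Q|s-t|\ge L_1$ forces $H_1\ge\max\{L,2C_1\}$. Every cube counted by $N(x,\rho)$ then has some type $k\ge1$ and satisfies
\begin{equation}\label{eq:H1}
H_1\le C\min\{\lambda_k,Q\rho\}.
\end{equation}

\emph{Step 3: summation.} For numbers $r_j\ge1$, at most $C\prod_jr_j$ cubes satisfy $h_j\le r_j$ for all $j$. Indeed, the points $t_j$ with $r_j<Q/2$ have distinct nearest coordinates of $s^0$. Each of these coordinates is confined to $O(r_j)$ grid intervals. Every other coordinate has $O(Q)$ choices, and $Q\le2r_j$ for each remaining $j$.

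Let $R_1\ge\dots\ge R_k\ge1$ be powers of two. By this count, at most $CR_1\cdots R_k$ cubes of type $k$ have $R_i\le H_i<2R_i$ for all $i\le k$. Apply \eqref{eq:one} with $k-1$ in place of $k$. The volumes of the corresponding sets $E_\Gamma$ sum to at most $C\lambda_1\cdots\lambda_{k-1}R_k$. Now sum the geometric series over $R_k\le R_{k-1}$, then over $R_{k-1}\le R_{k-2}$, and so on, using \eqref{eq:H1} for $R_1$. We obtain
\[
\int_{\mathcal A}N(x,\rho)\,da\le C\sum_{k=1}^n\lambda_1\cdots\lambda_{k-1}\min\{\lambda_k,Q\rho\}.
\]
The $\lambda_i$ are nondecreasing, so $\lambda_1\cdots\lambda_k\le\Lambda^{k/n}$. This bounds the terms with $k<n$. For $k=n$, use $\lambda_n\ge Q\delta_n$.
\end{proof}

\subsection{Quantizing the Data}

Tile $\mathbb R^{3n}$ by half-open boxes whose sides in the coordinates belonging to $M_k$ are $\tau\min\{1,\sigma\eps^{-k}\}$, where $\tau\in(0,1)$ is a small constant. A \emph{cell} is a nonempty set consisting of all regular configurations with $\Phi$ in one box. Put
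\[
P=\prod_{k=0}^{n-1}\min\{1,\sigma\eps^{-k}\}^2,\qquad\mathcal V=P\prod_{i=1}^n\delta_i .
\]
Each box has volume $\tau^{3n}\mathcal V$.

\begin{lem}\label{lem:cell}
For a suitable constant $\tau$, the following statements hold.
\begin{enumerate}
\item[(a)] Any two configurations in one cell satisfy $\Delta(x,x')\le\sigma/2$.
\item[(b)] The number $\mathcal N$ of cells is at most $C\min\{1,\Lambda\}/\mathcal V$.
\item[(c)] Let $E$ be a Borel subset of a cell on which $t$ has diameter at most $r\le1/Q$. Then
\[
\vol E\le C\min\{1,r/\rl\}\,\mathcal V/\Lambda .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $k<K$ we have $|M_k-M'_k|\le2\tau\sigma\eps^{-k}$. For $K\le k<2n$, \eqref{eq:Phi} gives
\[
|M_k-M'_k|\le C|\Phi-\Phi'|\le C\tau\sigma\eps^{-K}\le C\tau\sigma\eps^{-k}.
\]
Apply Lemma~\ref{lem:mom} and fix $\tau$ small.

(b) Since $\Phi$ is bounded, $\mathcal N\le C/\mathcal V$. For the other bound, fix the cube containing $t$ and the grid intervals containing the first $2n$ entries of $\Phi$. There are at most $CQ^n/P$ choices. Two configurations with the same choices have $|\bM-\bM'|\le C\delta_0$. By \eqref{eq:branch} and \eqref{eq:c},
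\[
|\Phi-\Phi'|\le C(\delta_0+\kappa/Q)\le C\lambda_1/Q.
\]
Entry $2n+i$ of $\Phi$ thus meets at most $C\lambda_i/(Q\delta_i)$ grid intervals. Multiplying gives $\mathcal N\le C\Lambda/\mathcal V$.

(c) \emph{Case $\kappa\ge\delta_0$.} The map $x\mapsto(t,c)$ is injective where $|u|<1$, and its Jacobian is $\kappa^n\prod_j|a_j|\ge\kappa^n$. By \eqref{eq:Phi}, $\vol E\le C\kappa^{-n}\vol\Phi(E)$. Consider two points of $E$ with the same $\bM$. By \eqref{eq:branch} and \eqref{eq:c},
\[
|\Phi-\Phi'|\le C|t-t'|\le C\min\{\kappa/Q,r\}.
\]
Integrating over $\bM$ yields
\[
\vol E\le C\kappa^{-n}P\prod_{i=1}^n\min\{\delta_i,\kappa/Q,r\}.
\]
We have $\min\{\delta_i,\kappa/Q\}\le2\kappa\delta_i/\lambda_i$. Also $\rl\le2\min\{\delta_n,\kappa/Q\}$, so the factor $i=n$ gains a further $\min\{1,2r/\rl\}$. This proves the claim in this case.

\emph{Case $\kappa<\delta_0$.} Now $\lambda_i\asymp Q\delta_i$, so $\mathcal V/\Lambda\asymp PQ^{-n}$. Also $\rl\le2\delta_0/Q$. Fix $u$, and let $E_u$ be the corresponding slice of $E$. By \eqref{eq:branch}, the map $(Qt,a)\mapsto\bM$ has a Lipschitz inverse on this slice. Hence $\vol E_u\le CQ^{-n}\vol\bM(E_u)$.

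Take two points of $E_u$ with the same $M_0,\dots,M_{n-2}$. Testing against the monic polynomial $\prod_{j\ge2}(z-t_j)$ gives
\[
M_{n-1}-M'_{n-1}=(c_1-c'_1)\prod_{j\ge2}(t_1-t_j)+O(r).
\]
The product is real, $c_1$ lies on the line $e^{i\theta_1}\mathbb R$, and $c'_1$ is within $\beta Qr$ of that line. For fixed lower moments, $M_{n-1}$ is therefore confined to a strip of width $CQr$ inside a square of side $\tau\delta_0$. Hence
\[
\vol\bM(E_u)\le CP\min\{1,Qr/\delta_0\}\le CP\min\{1,r/\rl\}.
\]
Integration over $u$ completes the proof.
\end{proof}

Both lower bounds use the following noise. Choose one representative in each cell. For regular $x$, let $\mathbf W_x$ be the noiseless data of its representative minus those of $x$. For irregular $x$, let $\mathbf W_x=0$. By Lemma~\ref{lem:cell}(a), $|\mathbf W_x|<\sigma$. Under this noise, every estimate $\widehat t=\widehat y/d$ is constant on each cell.

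\section{Proofs of Results in Section~\ref{sec:lock}}\label{app:lock}

\subsection{Proof of Theorem~\ref{thm:lock}}

We first prove the upper bound. Assume $\Lambda\le1$, and fix a regular $(t,u)$. Apply Lemma~\ref{lem:count} with $\rho=2T$. The amplitudes $a$ that admit a twin with $|s-t|\ge L_1/Q$ form a set of volume at most $C\Lambda^{1/n}$.

Next consider twins with $1/Q<|s-t|<L_1/Q$. Put $\zeta=\lambda_1+1/Q$. Since $\lambda_1\le\Lambda^{1/n}$, we may assume that $\zeta$ is small. By \eqref{eq:box}, \eqref{eq:c} and \eqref{eq:sin}, $|\sin Q(t_j-s_j)|\le C\zeta$ for all $j$. Hence
\[
Q(t-s)=\pi\nu+O(\zeta)\qquad\text{for some }\nu\in\mathbb Z^n\text{ with }0<|\nu|\le C.
\]
Let $w_j=\prod_{i\ne j}(t_j-t_i)$, so that $|w_j|\ge1$. Then $Qp_s(t_j)=\pi\nu_jw_j+O(\zeta)$. The bound $Q|(Av)_1|\le C\lambda_1$ from \eqref{eq:box} becomes
\[
\Big|\sum_ja_j\,\nu_jw_j\cos\theta_j\Big|\le C\zeta .
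\]
This linear form in $a$ has a coefficient of modulus at least $g$. There are boundedly many $\nu$, so such amplitudes form a set of volume at most $C\zeta$.

By Lemma~\ref{lem:reg}, outside an event of probability at most $\eta/4+C(\Lambda^{1/n}+1/Q)$, the configuration is regular and all its twins satisfy $|s-t|\le1/Q$. This probability is at most $\eta$ for small $\Lambda$ and large $Q$. For these twins, \eqref{eq:branch} and \eqref{eq:box} give $|s-t|\le C(\delta_0+\kappa)/Q$. Also $|s-t|\le C|Av|\le C\delta_n$ by \eqref{eq:v} and \eqref{eq:box}. Thus $|s-t|\le C\rl$.

We now prove the lower bound, using the noise $\mathbf W_x$. Let $0<\alpha\le1/6$. In each cell, the configurations with $|t-\widehat t|\le\alpha\rl$ have locations in a set of diameter at most $2\alpha\rl\le1/Q$. By Lemma~\ref{lem:cell}(b) and (c), their total volume is at most
\[
\mathcal N\cdot C\alpha\mathcal V/\Lambda\le C\alpha.
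\]
The event $|t-\widehat t|\le\alpha\rl$ therefore has probability at most $\eta/4+C\alpha$. This is at most $\eta$ for a small constant $\alpha$. \hfill$\square$

\section{Proofs of Results in Section~\ref{sec:amb}}\label{app:amb}

\subsection{Proof of Theorem~\ref{thm:amb}}

If $x$ is regular, every twin satisfies $|s-t|\le C|Av|\le C\delta_n$ by Lemma~\ref{lem:ann}. With Lemma~\ref{lem:reg}, this proves the upper bound.

For the lower bound, the idea is that a typical cell meets at least about $\Lambda$ cubes, while few of them can be close to a typical configuration. Use the noise $\mathbf W_x$, assume $\Lambda\ge1$, and let $0<\alpha<1$. Put
\[
\rho=\alpha\delta_n,\qquad\vartheta=(\alpha+\Lambda^{-1/n})^{1/2},
\]
so that $\vartheta\Lambda\ge1$. By Lemma~\ref{lem:count}, the integral of $N(x,2\rho)$ over the regular configurations is at most $C\vartheta^2\Lambda$. Markov's inequality gives
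\begin{equation}\label{eq:markov}
\vol\{x\text{ regular}:\ N(x,2\rho)>\vartheta\Lambda\}\le C\vartheta .
\end{equation}

Let $S$ be the set of regular $x$ with $N(x,2\rho)\le\vartheta\Lambda$ and $|t-\widehat t|\le\rho$. Suppose that a cell contains a point $x\in S$. Every other point $x'$ of $S$ in this cell is a twin of $x$, and $|t-t'|\le2\rho$ because both have the same estimate. So either $|t-t'|<L_1/Q$, or the cube containing $t'$ is counted by $N(x,2\rho)$. The locations of the points of $S$ in this cell therefore meet at most $C+\vartheta\Lambda\le C\vartheta\Lambda$ cubes. By Lemma~\ref{lem:cell}(b), and (c) with $r=1/Q$,
\[
\vol S\le\frac{C}{\mathcal V}\cdot\vartheta\Lambda\cdot\frac{\mathcal V}{\Lambda}=C\vartheta .
\]
Together with \eqref{eq:markov}, this shows that $|t-\widehat t|\le\alpha\re$ has probability at most $\eta/4+C\vartheta$. This is at most $\eta$ when $\alpha$ is a small constant and $\Lambda$ is large. \hfill$\square$

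\section{Proofs of Results in Section~\ref{sec:res}}\label{app:res}

\subsection{Proof of Theorem~\ref{thm:res}}

We have $\sum_{i=1}^k\lfloor(i-1)/2\rfloor=\lfloor(k-1)^2/4\rfloor$. The quantities truncated in \eqref{eq:delta} are nondecreasing in $i$, so the product of their truncations is the least of their initial products. For $\kappa=0$ this gives
\[
\Lambda=\min\Big\{Q^n,\ \min_{1\le k\le n}(\sigma/\sigma_k)^k\Big\}.
\]

Let $\sigma\le\sigma_*/R$. If $\sigma_*=\eps^K$, then $\re\le1/R$ and Theorem~\ref{thm:amb} applies. Otherwise $\sigma_*=\sigma_k\le\eps^n$ for some $k$. Then $\Lambda\le1/R$ and $\rl\le\delta_0\le1/R$, so Theorem~\ref{thm:lock} applies. If instead $\sigma\ge C\sigma_*$ and $Q\ge C$, then $\Lambda\ge C$ and $\re=1$. Theorem~\ref{thm:amb} gives the lower bound.

Substituting $Q=\eps^{-\gamma}$ in \eqref{eq:crit} gives \eqref{eq:s}. Let $b_k$ be the fraction minimized there. Then
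\[
\frac k4-\frac12+\frac{n\gamma}k\le b_k\le\frac k4-\frac14+\frac{n\gamma}k .
\]
Thus $b_k\ge\sqrt{n\gamma}-1/2$ for all $k$. If $\gamma\le n/4$, the choice $k=\lceil2\sqrt{n\gamma}\rceil\le n$ gives $b_k\le\sqrt{n\gamma}$. If $\gamma>n/4$, then $n+\sqrt{n\gamma}>3n/2$. Since $3n/2-1\le K<3n/2$, the last assertion follows in both cases. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $F(x)\in\mathbb C^q$ be the vector of noiseless samples, and redefine $\Delta(x,x')=|F(x)-F(x')|$. At $z=0$, the solutions in the proof of Lemma~\ref{lem:mom} are the polynomials of degree less than $2n$, which are determined by their $q$ samples. By continuity, the lemma remains valid for $\eps\le\eps_0$. The rest of Appendix~\ref{app:pre} and the preceding arguments use the data only through this lemma.

Choose a constant $B\ge1$ such that $|\mathbf W|\le B\sigma$ with probability at least $1-\eta/4$. Multiplying $\sigma$ by a constant changes $\Lambda$, $\rl$ and $\re$ by bounded factors. On the event $|\mathbf W|\le B\sigma$, every least-squares solution is a twin of $x$ at noise level $\sqrt qB\sigma$. The upper bounds follow from the bounds on twins, applied at that level with $\eta/2$ in place of $\eta$.

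For the lower bounds, let $\mathcal G$ be a Borel set of regular configurations. For $Y\in\mathbb C^q$ put
\[
S_Y=\{x\in\mathcal G:\ |F(x)-Y|\le B\sigma,\ |t-\widehat t(Y)|\le\rho\}.
\]
If $S_Y$ is nonempty, then $Y$ is within $(B+1)\sigma$ of the data of a cell representative. Such $Y$ fill a volume at most $C\mathcal N\sigma^{2q}$. The noise density is at most $(\pi\sigma^2)^{-q}$, so
\begin{equation}\label{eq:gauss}
\mathbb P\big(x\in\mathcal G,\ |\mathbf W|\le B\sigma,\ |t-\widehat t|\le\rho\big)\le C\mathcal N\sup_Y\vol S_Y .
\end{equation}
The points of $S_Y$ are mutual twins at noise level $B\sigma$. By Lemma~\ref{lem:mom}, $S_Y$ meets a bounded number of cells.

For $\rho=\alpha\rl$, let $\mathcal G$ contain all regular configurations. Lemma~\ref{lem:cell}(c) gives $\vol S_Y\le C\alpha\mathcal V/\Lambda$, so the right side of \eqref{eq:gauss} is at most $C\alpha$.

For $\rho=\alpha\re$, let $\mathcal G$ consist of the regular $x$ with $N(x,2\rho)\le\vartheta\Lambda$, where twins are now taken at noise level $B\sigma$. The bound \eqref{eq:markov} still holds. As in Appendix~\ref{app:amb}, the locations in $S_Y$ meet at most $C\vartheta\Lambda$ cubes. Hence $\vol S_Y\le C\vartheta\mathcal V$, and the right side of \eqref{eq:gauss} is at most $C\vartheta$.

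In both cases, the events that $x$ is irregular or that $|\mathbf W|>B\sigma$ add at most $\eta/2$. The lower bounds follow for small $\alpha$ and, in the second case, large $\Lambda$. Theorem~\ref{thm:res} then follows as before. \hfill$\square$

\end{document}
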